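# The price of convex subproblems in higher-order composite minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A composite function $f=g(F)$ can be convex although the components of $F$ are not. We study such functions when $g$ is convex, nondecreasing and subhomogeneous, and $F$ has Lipschitz first and $p$th derivatives, $p\ge2$. Nabou and Necoara obtained the rate $\mathcal O(k^{-p})$ by globally minimizing a Taylor-based model, but this model need not be convex. We determine what is possible when $g$ is accessed only through convex subproblems, whose number is subexponential in the dimension. The best dimension-free worst-case rate after $k$ evaluations of $F$ and its derivatives is then $k^{-(3p+5)/4}$, up to a power of $\log\log k$. This is slower than the smooth rate $k^{-(3p+1)/2}$ for every $p\ge2$, and slower than $k^{-p}$ for $p\ge6$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the lower bound also holds for all randomized polynomial-time algorithms that are given a program for $g$. Both lower bounds use a specially constructed $g$. For a finite maximum and $p=2$, we show that convex subproblems suffice for the exponent $7/2$.

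**Keywords:** composite optimization, higher-order methods, convex subproblems, lower complexity bounds.

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x):=g(F(x)),\tag{1}$$

where $F=(F_1,\dots,F_m)$ is smooth, $g:\mathbb R^m\to\mathbb R$ is convex, nondecreasing and subhomogeneous, and $f$ is convex. Methods for (1) replace $F$ by a model and keep $g$. The prox-linear method [9] uses the step

$$x^+=\arg\min_x\ g\big(F(\bar x)+\nabla F(\bar x)(x-\bar x)\big)+\tfrac{M}{2}\|x-\bar x\|^2,$$

which is always a convex problem. Doikov and Nesterov [8] use the Taylor polynomial $T_p^F$ of order $p$ and a vector $M_p$ of regularization constants:

$$x^+\in\arg\min_x\ g\Big(T_p^F(x;\bar x)+\tfrac{M_p}{(p+1)!}\|x-\bar x\|^{p+1}\Big).\tag{2}$$

They assume that every $F_i$ is convex, so that (2) is convex for a suitable $M_p$ [18], and they prove the rate $\mathcal O(k^{-p})$.

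Nabou and Necoara [16] include (2) in their general composite higher-order algorithm (GCHO). Their Theorem 4 needs only the convexity of $f$. It gives

$$f(x_k)-f^*=\mathcal O\big(g(L_p)R^{p+1}k^{-p}\big),\tag{3}$$

where $L_p$ collects the Lipschitz constants of the $p$th derivatives and $R$ is the radius of the initial level set. The theorem requires a global solution of each subproblem. In [16] this requirement is justified by the convexity of (2) for large $M_p$. That argument needs convex components, as Example 1 below shows.

For a single smooth convex function the optimal rate is $k^{-(3p+1)/2}$; see [1] for the lower bound and [4, 13] for matching methods. Convex subproblems suffice there. For additive nonconvex composite problems, Hamaguchi, Marumo and Takeda [11] attain the optimal number of evaluations with polynomially many proximal steps, when the gradient is also Lipschitz. They also prove lower bounds on the number of proximal steps. In both settings, a restriction to convex subproblems does not increase the order of the number of evaluations. *We ask whether the same holds for problem (1) when only $f$ is convex.*

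**Contributions.** We show that it does not, and we find the exact exponent. Let $L_1$ collect the Lipschitz constants of the gradients, let $g(L_1)\le A$ and $g(L_p)\le B$, and put

$$\Lambda(k)=\min\left\{\frac{AR^2}{k^2},\ \frac{\sqrt{AB}\,R^{(p+3)/2}}{k^{(3p+5)/4}}\right\}.\tag{4}$$

Consider a randomized method that makes $k$ evaluations and accesses $g$ through an exact solver for convex subproblems. We prove that in high dimension its worst-case error is at least $c_p\Lambda(k)$, unless it calls the solver exponentially many times. Such a method therefore has no guarantee of the form (3) for any $p\ge2$, since (3) does not involve $A$. For $p\ge6$, even the exponent in (3) is out of reach.

If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, the same lower bound holds for every polynomial-time algorithm, even when it receives a polynomial-time program for $g$. We also give a deterministic method that matches (4) up to logarithmic factors and solves polynomially many convex subproblems. Table 1 lists the results. The lower bounds concern the worst case over $g$, and the last row shows that a particular $g$ can be easier.

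**Table 1.** Worst-case error after $k$ evaluations under Assumption 1, for fixed $A,B,R$. The upper bounds omit a power of $\log\log k$.

| Access to $g$ | Error | Result |
|---|---|---|
| subexponentially many convex subproblems | $\Omega(k^{-(3p+5)/4})$ | Theorem 1 |
| program for $g$, polynomial time, $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ | $\Omega(k^{-(3p+5)/4})$ | Theorem 2 |
| polynomially many convex subproblems | $\mathcal O(k^{-(3p+5)/4})$ | Theorem 3 |
| global solutions of nonconvex subproblems | $\mathcal O(k^{-(3p+1)/2})$ | Theorem 4(i) |
| convex subproblems, $g=\max$, $p=2$ | $\mathcal O(k^{-7/2})$ | Theorem 4(ii) |

Several ingredients come from earlier work. Our hard objective is essentially the max-affine function of Nemirovski and Yudin [17]. Hiding a descent direction under a small perturbation is used for approximately convex functions in [19, 20], and the function $W_v$ below is related to the wall function of [2]. The passage from oracle hardness to computational hardness through list decoding is due to Dobzinski and Vondrák [6], and our use of advice follows [14]. The outer loop of our algorithm is a variant of ball-oracle acceleration [3, 5], which builds on [15]; see also [7].

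The new ingredient is a representation $f=g(F)$ in which $f$ is exactly convex while $g$ conceals its slopes. A slope of size $G$ is uncovered by a change of size $G^2$ in $F$, and this quadratic relation determines the exponent.

## 2 Notations and preliminaries

We fix an integer $p\ge2$. All vector norms are Euclidean, and $\mathcal B(w,\rho)$ is the closed ball with center $w$ and radius $\rho$. We write $\mathbf 1$ for the vector of ones. Inequalities, absolute values and the positive part $c_+$ of vectors are understood componentwise.

If $D^qF_i$ is $L_q(i)$-Lipschitz, then (see [18])

$$|F_i(y)-T_q^{F_i}(y;x)|\le\frac{L_q(i)}{(q+1)!}\|y-x\|^{q+1},\qquad \|\nabla F_i(y)-\nabla T_q^{F_i}(y;x)\|\le\frac{L_q(i)}{q!}\|y-x\|^{q}.\tag{5}$$

A convex function $g$ is *subhomogeneous* if $g(\alpha u)\le\alpha g(u)$ for all $\alpha\ge1$. In that case $g(u+tu')\le g(u)+tg(u')$ for $t\ge0$ [8, Theorem 4]. If $g$ is also nondecreasing, then for $s,t\ge0$,

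$$|u-u'|\le sL_1+tL_p\quad\Longrightarrow\quad|g(u)-g(u')|\le s\,g(L_1)+t\,g(L_p).\tag{6}$$

Every sublinear (convex and positively homogeneous) function is subhomogeneous.

We also need an optimality condition. Let $g$ be finite, sublinear and nondecreasing, let $s=(s_1,\dots,s_m)$ have finite convex components, and let $\phi$ be proper, closed and convex. If $y$ minimizes $g(s(\cdot))+\phi$, then there is $\lambda\in\mathbb R^m$ such that

$$\langle\lambda,\cdot\rangle\le g,\qquad\langle\lambda,s(y)\rangle=g(s(y)),\qquad y\text{ minimizes }\langle\lambda,s(\cdot)\rangle+\phi.\tag{7}$$

This follows from the sum rule and the chain rule $\partial(g\circ s)(y)=\bigcup_{\lambda\in\partial g(s(y))}\sum_i\lambda_i\partial s_i(y)$; see [12, Chapter VI].

## 3 Higher-order methods with convex subproblems

**Assumption 1.** For given $A,B,R>0$, problem (1) has the following properties.

1. The function $g:\mathbb R^m\to\mathbb R$ is convex, nondecreasing and subhomogeneous.
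2. On $\mathbb R^n$, each $\nabla F_i$ is $L_1(i)$-Lipschitz and each $D^pF_i$ is $L_p(i)$-Lipschitz, with $g(L_1)\le A$ and $g(L_p)\le B$.
3. The function $f$ is convex, it has a minimizer $x^*$ with value $f^*$, and $\{x:f(x)\le f(0)\}\subseteq\mathcal B(x^*,R)$.

This is the setting of [16, Theorem 4] with Taylor surrogates and no additive term, together with a bound on $L_1$.

**Example 1 (a nonconvex subproblem).** Let $p=2$, $n=1$, $g=\max$, and

$$F_1(x)=|x|^3/6,\qquad F_2(x)=1/48-\kappa(x-1)^2,\qquad\kappa\ge1.$$

Both second derivatives are $1$-Lipschitz. We have $F_2<0$ for $x\le1/2$ and $F_1\ge1/48$ for $x\ge1/2$, so $f=F_1$ is convex. At $\bar x=0$, with both regularization constants equal to $M$, the objective in (2) is $\max\{0,F_2(x)\}+M|x|^3/6$. Its second derivative at $x=1$ is $M-2\kappa$, which is negative for large $\kappa$.

**Definition 1.** A *method with convex subproblems* knows $p,n,m,A,B,R,L_1,L_p$. It may use randomness and unlimited computation. It learns about $F$ and $g$ through two operations, performed adaptively and in any order.

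- An *evaluation* at $x\in\mathbb R^n$ returns $F(x)$ and all derivatives of $F$ at $x$ up to order $p$.
- In a *solver call*, the method chooses a dimension $\ell$, convex functions $s_1,\dots,s_m:\mathbb R^\ell\to\mathbb R$, and a proper closed strongly convex function $\phi$ on $\mathbb R^\ell$. It receives the minimizer $y$ of $g(s(\cdot))+\phi$ and the value $g(s(y))$.

Strong convexity makes the answer exist and be unique, and its modulus may be arbitrarily small. Solver calls include values and proximal points of $g$, as well as prox-linear steps. They also include steps with any convex surrogates, once a small quadratic term is added.

### 3.1 A family of hard problems

Fix an integer $k\ge1$ and put $T=k+1$. Let $r$, and then $G$, be the largest integer powers of $2$ satisfying

$$r\le\frac1{8T^{3/2}},\qquad G\le\min\left\{\frac r{12},\ \Big(\frac{BR^{p-1}r^{p+1}}{A}\Big)^{1/2}\right\}.\tag{8}$$

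Let $d$ be even and let $e=\mathbf 1/\sqrt d\in\mathbb R^d$. A *key* is a vector $v\in\{\pm1/\sqrt d\}^d$ with equally many positive and negative entries. Thus $\|v\|=1$, $\langle e,v\rangle=0$ and $e+v\ge0$. In $\mathbb R^{1+d}$ we identify $v$ with $(0,v)$. We say that a vector $y$ *misses* $v$ if $|\langle v,y\rangle|\le G\|y\|$.

**The outer function.** For $z\in\mathbb R^{1+d}$ and $c\in\mathbb R^d$, define

$$W_v(z)=\max\{\langle w,z\rangle:\|w\|\le1,\ \langle w,v\rangle\le G\},\qquad\beta(c)=\langle e,c_+\rangle+G\|c_+\|,$$

$$\gamma_v(z,c)=\max\big\{W_v(z)+\beta(c),\ (1-G^2)\|z\|-G\langle v,z\rangle+\langle e+v,c\rangle\big\}.\tag{9}$$

Put $\gamma_0(z,c)=\|z\|+\beta(c)$, which does not depend on the key. Then

$$z\text{ and }c_+\text{ miss }v\quad\Longrightarrow\quad\gamma_v(z,c)=\gamma_0(z,c).\tag{10}$$

Indeed, in this case $W_v(z)=\|z\|$. The second term in (9) is at most $\|z\|+\langle e+v,c_+\rangle\le\|z\|+\beta(c)$.

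Given keys $v_1,\dots,v_T$, write $u=(b_0,(z_j,c_j,b_j)_{j=1}^T)\in\mathbb R^m$, with $m=1+T(2d+2)$, and set

$$g(u)=\max\Big\{b_0,\ \max_{1\le j\le T}\big[\gamma_{v_j}(z_j,c_j)+2\langle\mathbf 1,z_j\rangle+b_j\big]\Big\}.\tag{11}$$

The functions $\gamma_v$ and $\gamma_0$ are sublinear, nondecreasing in $c$ and $2$-Lipschitz in $z$. Hence $g$ is finite, sublinear and nondecreasing. This remains true if some of the $\gamma_{v_j}$ are replaced by $\gamma_0$.

**The inner map.** Let $\chi:\mathbb R\to[0,1]$ equal $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. On $[0,1]$, let it be the normalized primitive of $t^{p+1}(1-t)^{p+1}$. Then $\chi\in C^{p+1}$.

Let $n=Td$. For $x=(x_1,\dots,x_T)$ with $x_j\in\mathbb R^d$, put $t_j=\langle v_j,x_j\rangle$ and

$$\theta_1\equiv1,\qquad\theta_j(x)=\chi\Big(\frac{3(t_{j-1}-t_j)}r-1\Big)\,\chi(2-\|x\|^2)\quad(j\ge2).$$

Define $\bar F(x)$ by its components:

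$$\begin{aligned}b_0&=G(4\|x\|^2-1),\qquad z_j=\big(1-\|x_j\|^2/4,\ x_j\big),\qquad c_j=16G^2\theta_j(x)\,v_j,\\ b_j&=-(1-G^2)\|z_j\|-2\langle\mathbf 1,z_j\rangle-16G^2\theta_j(x)-G(j-1)r.\end{aligned}\tag{12}$$

Here $\|z_j\|=1+\|x_j\|^2/4$. Thus, apart from the terms containing $\theta_j$, all components are polynomials of degree at most two.

**Lemma 1.** *Let $a_j(x)=-G(t_j+(j-1)r)$. For every $x\in\mathbb R^n$,*

$$\bar f(x):=g(\bar F(x))=\max\big\{G(4\|x\|^2-1),\ a_1(x),\dots,a_T(x)\big\}.\tag{13}$$

*In particular, $\bar f$ is convex.*

*Proof.* Substitute (12) into the $j$th bracket of (11). Since $\langle e+v_j,v_j\rangle=1$, the second term of (9) contributes exactly $a_j(x)$. Denote the contribution of the first term by $\tilde a_j(x)$. We must show that $\tilde a_j(x)$ never exceeds the right side of (13).

Every $w$ admissible in the definition of $W_v$ satisfies $\|w+Gv\|^2\le1+3G^2$. Therefore

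$$W_v(z)+G\langle v,z\rangle\le\big(1+\tfrac32G^2\big)\|z\|.$$

Moreover, $\beta(v_j)=1/2+G/\sqrt2\le3/4$. It follows that

$$\tilde a_j(x)\le a_j(x)+\tfrac52G^2\|z_j\|-4G^2\theta_j(x).\tag{14}$$

If $\|x\|\ge1$, then $\|z_j\|\le\frac54\|x\|^2$, and so

$$\tilde a_j(x)\le G\|x\|+4G^2\|x\|^2\le2G\|x\|^2\le G(4\|x\|^2-1).$$

If $\|x\|\le1$, then (14) gives $\tilde a_j\le a_j+4G^2(1-\theta_j)$. This settles the case $\theta_j(x)=1$. Otherwise $j\ge2$ and $t_{j-1}-t_j<2r/3$. Using $G\le r/12$, we get

$$\tilde a_j-a_{j-1}\le G\,(t_{j-1}-t_j-r+4G)\le0.\qquad\blacksquare$$

The next lemma is proved in the Appendix.

**Lemma 2.** *There is an integer $K$, depending only on $p$, such that $\bar F$ admits Lipschitz vectors $\bar L_1,\bar L_p$, independent of the keys, with*

$$g(\bar L_1)\le K,\qquad g(\bar L_p)\le KG^2r^{-p-1}.$$

The *hard problem* with keys $v_1,\dots,v_T$ consists of $g$ and

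$$F(x)=M\bar F(x/R),\qquad M=AR^2/K.$$

**Lemma 3.** *Every hard problem satisfies Assumption 1. There is $c_p>0$, depending only on $p$, such that whenever $x_T$ misses $v_T$,*

$$f(x)-f^*\ge\frac{MG}{8\sqrt T}\ge c_p\Lambda(k).\tag{15}$$

*Proof.* By homogeneity, $f(x)=M\bar f(x/R)$. Lemma 2 and (8) give

$$g(L_1)\le MK/R^2=A,\qquad g(L_p)\le MKG^2(rR)^{-p-1}\le B.$$

By (13), $f$ is convex and coercive, $f(0)=0$, and $\{f\le0\}\subseteq\mathcal B(0,R/2)$. Hence Assumption 1 holds.

The point with blocks $v_j/(4\sqrt T)$ has norm $1/4$ and shows that $\min\bar f\le-G/(4\sqrt T)$. Now let $x_T$ miss $v_T$. This property is invariant under scaling of $x$. If $\|x\|>1/2$, then $\bar f(x)>0$. Otherwise $t_T\le G/2\le r$, and

$$\bar f(x)\ge a_T(x)\ge-GTr\ge-G/(8\sqrt T).$$

This proves the first inequality in (15). The second follows by substitution, since $T\le2k$ and both $r$ and $G$ are within a factor $2$ of their bounds in (8). $\blacksquare$

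### 3.2 Lower bound for convex subproblems

For $0\le i\le T$, let $F^i$ be $F$ with $\theta_j$ replaced by $0$ for all $j>i$. Let $g^i$ be $g$ with $\gamma_{v_j}$ replaced by $\gamma_0$ for all $j>i$. Both depend only on $v_1,\dots,v_i$.

**Lemma 4.** *Let $i\ge1$. If $x_j$ misses $v_j$ for every $j\ge i$, then $F=F^i$ in a neighborhood of $x$.*

*Proof.* By scaling, it suffices to consider $\bar F$. Let $j>i$. If $\|x\|^2>2$, the second factor of $\theta_j$ vanishes near $x$. Otherwise,

$$|t_{j-1}-t_j|\le G(\|x_{j-1}\|+\|x_j\|)\le2G<r/3,$$

so the first factor vanishes near $x$. $\blacksquare$

A solver call can depend on $g$ globally. The next lemma shows that only three vectors per unknown key matter.

**Lemma 5.** *Fix $i$ and a solver call $(s,\phi)$. For each $j>i$ there are three vectors, determined by $s,\phi,v_1,\dots,v_i$, with the following property. If, for every $j>i$, all three miss $v_j$, then the call has the same answer for $g$ as for $g^i$.*

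*Proof.* Let $y$ minimize $g^i(s(\cdot))+\phi$, and put $u=s(y)$. Choose $\lambda$ as in (7) for $g^i$, by a fixed selection rule.

A linear minorant of a finite maximum of sublinear functions is a convex combination of linear minorants of these functions. Fix such a decomposition of $\langle\lambda,\cdot\rangle$ for $g^i$. For $j>i$, the minorant of the $j$th bracket has the form

$$u'\mapsto\langle w_j,z_j'\rangle+\langle\mu_j,c_j'\rangle+2\langle\mathbf 1,z_j'\rangle+b_j',\qquad\|w_j\|\le1,\quad\langle\mu_j,\cdot\rangle\le\beta.$$

The three vectors are $w_j$ and the vectors $z_j$ and $(c_j)_+$ taken from $u$.

Suppose that they miss $v_j$ for every $j>i$. By (10), $g(u)=g^i(u)=\langle\lambda,u\rangle$. Also $\langle w_j,v_j\rangle\le G$, so $\langle w_j,\cdot\rangle\le W_{v_j}$. Each of the chosen minorants is therefore a minorant of $g$, and $\langle\lambda,\cdot\rangle\le g$. For every $y'$ we obtain

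$$g(s(y'))+\phi(y')\ge\langle\lambda,s(y')\rangle+\phi(y')\ge\langle\lambda,u\rangle+\phi(y)=g(s(y))+\phi(y).$$

Thus $y$ is also the unique minimizer for $g$, and the returned values agree. $\blacksquare$

**Theorem 1.** *Let $p\ge2$, $k\ge1$ and $A,B,R>0$. There is $C=C(p,k,A,B,R)$ with the following property. Consider a randomized method with convex subproblems that makes at most $k$ evaluations and at most $Q$ solver calls. For every even $d\ge C\log(Q+2)$, there is a problem satisfying Assumption 1, with $n=(k+1)d$ and $m\le4n$, on which the output $\hat x$ satisfies*

$$f(\hat x)-f^*\ge c_p\Lambda(k)$$

*with probability at least $9/10$.*

*Proof.* We may assume that the method makes exactly $k$ evaluations and respects both budgets whatever answers it receives. Draw the keys independently as $v_j=(\sigma_j,-\sigma_j)/\sqrt d$, with $\sigma_j$ uniform in $\{\pm1\}^{d/2}$. By Hoeffding's inequality, a vector independent of $v_j$ fails to miss $v_j$ with probability at most $2\exp(-G^2d/4)$.

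Consider a *simulated run*, in which the $i$th evaluation is answered with $F^i$, and a solver call preceded by exactly $i$ evaluations is answered with $g^i$. We attach the following tests to this run.

- At the $i$th evaluation point $x$, we test whether $x_j$ misses $v_j$, for each $j\ge i$.
- At a solver call preceded by $i$ evaluations, we test whether the three vectors of Lemma 5 miss $v_j$, for each $j>i$.
- At the output, we test whether $\hat x_T$ misses $v_T$.

Every vector tested against $v_j$ is determined by $v_1,\dots,v_{j-1}$ and the randomness of the method. It is therefore independent of $v_j$. There are at most $T(3Q+T)$ tests. For a suitable $C$, the probability that some test fails is at most

$$2T(3Q+T)\exp(-G^2d/4)\le1/10.$$

Suppose that all tests pass. By Lemmas 4 and 5, each simulated answer is the true answer to the same query. By induction, the simulated run is the true run on the hard problem, and Lemma 3 gives the error bound. Averaging over the keys yields one choice of keys for which this has probability at least $9/10$. $\blacksquare$

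For fixed $p,k,A,B,R$, Theorem 1 applies whenever $Q=\exp(o(n))$. Since $\Lambda(k)\to\infty$ as $A\to\infty$, no such method has an error bound depending only on $p,k,B,R$.

**Remark 1.** The last conclusion does not rely on large slopes of $f$. Lemmas 1, 2, 4 and 5 and the first inequality in (15) hold for every $M>0$ and every $0<G\le r/12$. Keep $\ell=4MG/R$ fixed and let $G\to0$. Then $f$ is $\ell$-Lipschitz on $\mathcal B(0,R/2)$ and $g(L_p)\to0$, while the error bound remains $\ell R/(32\sqrt{k+1})$. Without a bound on $L_1$, one is thus left with the order of the subgradient method, however small $B$ is.

### 3.3 Lower bound for polynomial-time algorithms

We now give the algorithm a complete description of $g$. The keys will come from the following code, constructed in the Appendix.

**Lemma 6.** *Fix a rational $G\in(0,1)$. For each $N\ge1$ there are a dimension $d=\mathcal O_G(N^2)$ and a map $\omega\mapsto v(\omega)$ from $\{0,1\}^N$ to rational keys in $\mathbb R^d$, computable in polynomial time. Given a rational $y\in\mathbb R^d$, one can compute in polynomial time a list containing every $\omega$ such that $y$ does not miss $v(\omega)$.*

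Let $\mathcal U_N$ be the set of Boolean formulas of encoding length $N$ that have exactly one satisfying assignment. We call this assignment, padded with zeros to length $N$, the *solution* of the formula. For $I=(\psi_1,\dots,\psi_T)\in\mathcal U_N^T$ with solutions $\omega_1,\dots,\omega_T$, let $(g_I,F_I)$ be the hard problem with keys $v_j=v(\omega_j)$. If $A,B,R$ are rational, evaluations of $F_I$ at rational points have rational answers of polynomial size.

**Theorem 2.** *Fix $p\ge2$, $k\ge1$ and rational $A,B,R>0$. The problems $(g_I,F_I)$ satisfy Assumption 1, and the following statements hold.*

*(i) One algorithm, given $I$, a rational $u$ and an integer $\ell\ge1$, computes $g_I(u)$ within $2^{-\ell}$ in time polynomial in $\ell$ and the input length.*

*(ii) Suppose that a randomized polynomial-time algorithm receives $I$ and makes at most $k$ evaluations of $F_I$. Suppose also that, for every $N$ and every $I\in\mathcal U_N^T$, its output satisfies $f(\hat x)-f^*<c_p\Lambda(k)$ with probability at least $1/2$. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

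*Proof.* Assumption 1 holds by Lemma 3.

(i) It suffices to compute $\gamma_{v_j}(z,c)$. Apply Lemma 6 to $c_+$ and to the last $d$ coordinates of $z$, and check whether some listed string is the solution of $\psi_j$. If none is, then $z$ and $c_+$ miss $v_j$, and the value is $\gamma_0(z,c)$ by (10).

Otherwise we know $v=v_j$ and use (9). Here $W_v(z)=\|z\|$ if $\langle v,z\rangle\le G\|z\|$. In the remaining case,

$$W_v(z)=G\langle v,z\rangle+\sqrt{(1-G^2)\big(\|z\|^2-\langle v,z\rangle^2\big)}.$$

(ii) We may assume that the algorithm makes exactly $k$ evaluations and stops within a polynomial time bound whatever answers it receives. Answer its $i$th evaluation with $F^i$. Let $x^1,\dots,x^k$ be the evaluation points of this simulated run, and let $x^T$ be its output. The point $x^i$ is computable in polynomial time from $I$, the random bits and $\omega_1,\dots,\omega_{i-1}$.

Suppose that $x^i_j$ misses $v_j$ for all $1\le i\le j\le T$. Then Lemma 4 shows that the simulated run is the true run, and Lemma 3 shows that it is unsuccessful. Hence, with probability at least $1/2$, there is a pair $i\le j$ such that $x^i_j$ does not miss $v_j$. For this pair, Lemma 6 recovers $\omega_j$.

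Let $S\subseteq\mathcal U_N$ be nonempty, and draw $\psi_1,\dots,\psi_T$ independently and uniformly from $S$. Some fixed pair $i\le j$ recovers $\omega_j$ with probability at least $1/(2T^2)$. By averaging, we can fix the random bits and all formulas other than $\psi_j$ without decreasing this probability. Store these data and $\omega_1,\dots,\omega_{i-1}$ in a circuit whose input is $\psi_j$. This circuit has polynomial size and finds the solution of at least a fraction $1/(2T^2)$ of the formulas in $S$.

Start with $S=\mathcal U_N$ and repeatedly remove the formulas already solved. Since $|\mathcal U_N|\le2^N$, a collection of $\mathcal O(T^2N)$ circuits solves all of $\mathcal U_N$. By checking their outputs, we obtain a circuit of polynomial size that accepts every formula in $\mathcal U_N$ and rejects every unsatisfiable formula of length $N$.

Valiant and Vazirani [21] give a randomized polynomial-time reduction that preserves unsatisfiability and maps a satisfiable formula to a uniquely satisfiable one with inverse-polynomial probability. Combine it with our circuits, and repeat it until the error on inputs of length $N$ is below $2^{-N}$. Some choice of random bits then works for all these inputs. Thus SAT has circuits of polynomial size. $\blacksquare$

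### 3.4 A matching algorithm

Our algorithm is built from approximate minimization over balls.

**Definition 2.** Let $H>0$ and $\nu\ge2$. An *$(H,\nu)$-routine* receives a ball $\mathcal B(w,\rho)$ and a proper closed convex function $\phi$ with $\operatorname{dom}\phi\subseteq\mathcal B(w,\rho)$. Using one evaluation, it returns a point $y$ such that

$$(f+\phi)(y)-\min(f+\phi)\le H\rho^\nu.$$

**Lemma 7.** *Under Assumption 1, there is a procedure with at most $2+A/(B\rho^{p-1})$ solver calls that is both a $(9A,2)$-routine and a $(9\sqrt{AB},(p+3)/2)$-routine.*

*Proof.* Evaluate $F$ at $w$, and put $P=T_p^F(\cdot\,;w)$ and $\Phi=f+\phi$. Define

$$f_y(x)=g\big(P(y)+\nabla P(y)(x-y)\big).$$

Since $1/(p+1)!+2/p!\le2$, inequalities (5) and (6) give

$$|f_y(x)-f(x)|\le2B\rho^{p+1}+\tfrac A2\|x-y\|^2\qquad\text{for }x,y\in\mathcal B(w,\rho).\tag{16}$$

For $y=w$, the first term on the right can be omitted. Starting from $y_0=w$, perform the solver calls

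$$y_{i+1}=\arg\min_x\ f_{y_i}(x)+\tfrac A2\|x-y_i\|^2+\phi(x).$$

Applying (16) twice, we get

$$\Phi(y_{i+1})\le\Phi(x)+A\|x-y_i\|^2+4B\rho^{p+1}\qquad\text{for }x\in\operatorname{dom}\phi,\tag{17}$$

where the last term is absent for $i=0$. Let $\bar y$ minimize $\Phi$ and put $\delta_i=\Phi(y_i)-\Phi(\bar y)$. Then $\delta_1\le A\rho^2$.

Set $\vartheta=(B\rho^{p-1}/A)^{1/2}$, so that $\vartheta A\rho^2=\sqrt{AB}\,\rho^{(p+3)/2}$. If $\vartheta\ge1$, return $y_1$. Otherwise, for $i\ge1$ take $x=(1-\vartheta)y_i+\vartheta\bar y$ in (17). The convexity of $\Phi$ gives

$$\delta_{i+1}\le(1-\vartheta)\delta_i+8\vartheta^2A\rho^2.$$

After $J=\lceil\vartheta^{-1}\log\vartheta^{-1}\rceil\le1+\vartheta^{-2}$ further steps, we have $\delta_{J+1}\le9\vartheta A\rho^2$. This implies both bounds. $\blacksquare$

We accelerate such a routine with the ball-constrained proximal step of [5]. A monotone choice of iterates lets us keep the parameters fixed within each stage.

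> **Algorithm ABM (accelerated ball method).** Given an $(H,\nu)$-routine and $\varepsilon>0$.
>
> Call the routine on $\mathcal B(0,R)$, with $\phi$ the indicator of this ball. Let $x$ be the better of its answer and $0$. Set $E=HR^\nu$.
>
> **While** $E>\varepsilon$:
>
> 1. Set $\alpha=\big(E/(8HR^\nu)\big)^{2/(3\nu-2)}$, $\rho=\alpha^{3/2}R$, $\lambda=E/(\alpha R)^2$, $\zeta=\sqrt\alpha/18$ and $u=x$.
> 2. Repeat the following steps $\lceil6/\alpha\rceil$ times.
>    - (a) Set $y=(1-\alpha)x+\alpha u$, $w=y$ and $\xi=1$.
>    - (b) While $\xi>\zeta$, call the routine on $\mathcal B(w,\xi\rho)$, with $\phi$ equal to $\frac\lambda2\|\cdot-y\|^2$ plus the indicator of $\mathcal B(y,\rho)\cap\mathcal B(w,\xi\rho)$. After each call, replace $w$ by the answer and $\xi$ by $\xi^{\nu/2}/2$.
>    - (c) Replace $u$ by $u+(w-y)/\alpha$. If $f(w)<f(x)$, replace $x$ by $w$.
> 3. Replace $E$ by $E/2$.
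>
> **Return** $x$.

**Lemma 8.** *Let Assumption 1 hold and put $\mathcal K=(HR^\nu/\varepsilon)^{2/(3\nu-2)}$. Then ABM returns $x$ with $f(x)-f^*\le\varepsilon$. The number of routine calls and values of $f$ is $\mathcal O(1+\mathcal K\log(2+\mathcal K))$ if $\nu=2$, and $\mathcal O_\nu(1+\mathcal K\log\log(16+\mathcal K))$ if $\nu>2$. All radii used are $\Omega_\nu(R/(1+\mathcal K)^2)$.*

*Proof.* Initially $f(x)-f^*\le E$. We show that each stage reduces this bound to $E/2$. Since $f(x)\le f(0)$ throughout, we always have $\|x-x^*\|\le R$. The parameters satisfy

$$H\rho^{\nu-2}=\lambda/8,\qquad\lambda\rho^2=\alpha E.$$

*Step (b).* Let $\bar x$ minimize $\Phi=f+\frac\lambda2\|\cdot-y\|^2$ over $\mathcal B(y,\rho)$. At the start, $\bar x\in\mathcal B(w,\xi\rho)$. If this holds before a call, then the new values $w^+$ and $\xi^+$ satisfy

$$\tfrac\lambda2\|w^+-\bar x\|^2\le\Phi(w^+)-\Phi(\bar x)\le H(\xi\rho)^\nu=\tfrac\lambda2(\xi^+\rho)^2.$$

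So the inclusion is preserved. At the end of (b), both $w$ and $\bar x$ lie in $\mathcal B(y,\rho)$, and therefore

$$\|w-\bar x\|\le\zeta\rho,\qquad f(w)-f(\bar x)\le\lambda\rho^2(\zeta^2/2+\zeta)\le2\zeta\alpha E.\tag{18}$$

*One repetition of step 2.* Put

$$\Delta=f(x)-f^*,\qquad\Psi=\|u-x^*\|^2+2R^2\Delta/E,$$

and mark the values after step (c) with a plus sign. At the start of a stage, $\Psi\le3R^2$. We claim that

$$\Delta>E/2\ \text{ and }\ \Psi\le3R^2\quad\Longrightarrow\quad\Psi^+\le\Psi-\alpha R^2/2.\tag{19}$$

By the Lagrange multiplier rule, there is $\mu\ge\lambda$ such that $\bar x$ minimizes $f+\frac\mu2\|\cdot-y\|^2$ over $\mathbb R^n$. Moreover, $\|\bar x-y\|=\rho$ if $\mu>\lambda$. Put $\bar u=u+(\bar x-y)/\alpha$, and compare $\bar x$ with the point $(1-\alpha)x+\alpha x^*$. Strong convexity and the convexity of $f$ give

$$f(\bar x)+\frac{\mu\alpha^2}2\big(\|\bar u-u\|^2+\|\bar u-x^*\|^2\big)\le f(x)-\alpha\Delta+\frac{\mu\alpha^2}2\|u-x^*\|^2.$$

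By (18), $f(x)-f(\bar x)\le\Delta-\Delta^++2\zeta\alpha E$, and this upper bound is nonnegative. Since $2/(\mu\alpha^2)\le2R^2/E$, we obtain

$$\|\bar u-x^*\|^2+\frac{2R^2}E\Delta^+\le\Psi+4\zeta\alpha R^2-\Big(\|\bar u-u\|^2+\frac{2\Delta}{\mu\alpha}\Big).$$

The expression in parentheses is at least $\alpha R^2$. If $\mu>\lambda$, its first term equals $\rho^2/\alpha^2=\alpha R^2$. If $\mu=\lambda$, its second term equals $2\alpha R^2\Delta/E>\alpha R^2$.

In particular, $\|\bar u-x^*\|\le2R$. By (18), we also have $\|u^+-\bar u\|\le\zeta\sqrt\alpha R$. Hence

$$\Psi^+\le\Psi-\alpha R^2+\big(4\zeta\alpha+4\zeta\sqrt\alpha+\zeta^2\alpha\big)R^2\le\Psi-\alpha R^2+9\zeta\sqrt\alpha R^2,$$

which is (19).

*Conclusion.* If $\Delta>E/2$ at the end of a stage, then by monotonicity this held throughout the stage. Applying (19) $\lceil6/\alpha\rceil$ times would give $\Psi\le0$, whereas $\Psi\ge2R^2\Delta/E>R^2$. Thus each stage ends with $\Delta\le E/2$.

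The values $1/\alpha$ grow geometrically over the stages, and their sum is $\mathcal O_\nu(\mathcal K)$. After $i\ge1$ calls in step (b),

$$\log_2(1/\xi)\ge\max\{i,(\nu/2)^{i-1}\}.$$

This gives the stated counts. Finally, each radius in step (b) exceeds $\zeta\rho=\alpha^2R/18$. $\blacksquare$

**Theorem 3.** *Let Assumption 1 hold, let $\varepsilon>0$, and put*

$$\mathcal K_1=\Big(\frac{AR^2}\varepsilon\Big)^{1/2},\qquad\mathcal K_2=\Big(\frac{ABR^{p+3}}{\varepsilon^2}\Big)^{2/(3p+5)}.$$

*A deterministic method with convex subproblems finds $x$ with $f(x)-f^*\le\varepsilon$ using*

$$\mathcal O_p\big(1+\min\{\mathcal K_1\log(2+\mathcal K_1),\ \mathcal K_2\log\log(16+\mathcal K_2)\}\big)$$

*evaluations. For fixed $p$, its number of solver calls is bounded by a polynomial in $\mathcal K_1$, $\mathcal K_2$ and $A/(BR^{p-1})$, independently of $n$ and $m$.*

*Proof.* Run ABM with the routine of Lemma 7, choosing the pair $(H,\nu)$ that gives the smaller bound in Lemma 8. A value of $f$ costs one evaluation and one solver call. The number of solver calls per routine call is controlled by Lemma 7 and the lower bound on the radii in Lemma 8. $\blacksquare$

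By Theorem 1, accuracy $\varepsilon$ requires $\Omega_p(\min\{\mathcal K_1,\mathcal K_2\})$ evaluations when this minimum is large and the number of solver calls is subexponential. For fixed $A,B,R$ and $\varepsilon\to0$, the two bounds differ by a factor $\mathcal O(\log\log(1/\varepsilon))$.

### 3.5 Global subproblem solutions and finite maxima

Theorem 1 combines a restriction on the subproblems with a general outer function. The next result shows that both matter.

**Theorem 4.** *Let Assumption 1 hold and put $\mathcal K=(BR^{p+1}/\varepsilon)^{2/(3p+1)}$. Accuracy $\varepsilon$ can be reached with $\mathcal O_p(1+\mathcal K\log\log(16+\mathcal K))$ evaluations in each of the following cases.*

*(i) In addition to solver calls, the method can globally minimize $g(T_p^F(\cdot\,;w))+\phi$, for any evaluated point $w$ and any proper closed convex $\phi$ with bounded domain.*

*(ii) The method uses only convex subproblems, $p=2$, and $g(u)=\max_iu_i$.*

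*Proof.* By Lemma 8, it suffices to give a $(B,p+1)$-routine.

(i) By (5) and (6), the model $g(T_p^F(\cdot\,;w))$ differs from $f$ by at most $B\rho^{p+1}/(p+1)!$ on $\mathcal B(w,\rho)$. A global solution of the subproblem therefore has error at most $B\rho^{p+1}$.

(ii) Here $L_2(i)\le B$ for all $i$. Let

$$\mathcal I=\{i:\nabla^2F_i(w)\succeq-B\rho\,\mathrm{Id}\}.$$

The finitely many closed sets $\{F_i=f\}$ cover $\mathbb R^n$, so the union of their interiors is dense. If $x\in\mathcal B(w,\rho)$ is interior to $\{F_i=f\}$, then $F_i$ is convex near $x$. Thus $\nabla^2F_i(x)\succeq0$ and $i\in\mathcal I$. By continuity, $f=\max_{i\in\mathcal I}F_i$ on the ball.

For $i\in\mathcal I$, the quadratic

$$s_i(x)=T_2^{F_i}(x;w)+\tfrac{B\rho}2\|x-w\|^2$$

is convex and satisfies $0\le s_i-F_i\le\frac23B\rho^3$ on the ball. For $i\notin\mathcal I$, let $s_i$ be a copy of one of these quadratics. A solver call with $s$ and $\phi+\frac{B\rho}3\|\cdot-w\|^2$ minimizes a function lying between $f+\phi$ and $f+\phi+B\rho^3$. Its answer has the required accuracy. $\blacksquare$

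For $g=\max$ and $p\ge3$, we do not determine the best rate attainable in polynomial time.

## 4 Appendix

*Proof of Lemma 2.* For $j\ge2$, the first factor of $\theta_j$ is $\chi$ composed with an affine function whose gradient has norm $3\sqrt2/r$. The second factor is locally constant outside $\{1\le\|x\|^2\le2\}$, and its derivatives up to order $p+1$ are bounded in terms of $p$ alone. Since $r\le1$, the Leibniz rule gives an integer $C_0\ge1$, depending only on $p$, such that

$$\|D^i\theta_j(x)\|\le C_0r^{-i}\qquad(1\le i\le p+1).$$

For $q\in\{1,p\}$, put $\kappa_q=16C_0G^2r^{-q-1}$. Since $G\le r/12$, we have $\kappa_1\le C_0$. By (12), the following Lipschitz constants are valid for all keys.

| Component | $\bar L_1$ | $\bar L_p$ |
|---|---|---|
| $b_0$ | $1$ | $0$ |
| first entry of $z_j$ | $1/2$ | $0$ |
| other entries of $z_j$ | $0$ | $0$ |
| each entry of $c_j$ | $\kappa_1/\sqrt d$ | $\kappa_p/\sqrt d$ |
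| $b_j$, $j\ge1$ | $1+\kappa_1$ | $\kappa_p$ |

From (9), $\gamma_v(z,c)\le2\|z\|+2\|c\|$. Substitution into (11) gives $g(\bar L_1)\le3+3\kappa_1$ and $g(\bar L_p)\le3\kappa_p$. The lemma holds with $K=48C_0$. $\blacksquare$

*Proof of Lemma 6.* We use the theorem of Guruswami and Sudan [10]: given a set $S\subseteq\mathbb F_q^2$, one can list, in time polynomial in $q$ and $N$, all polynomials of degree at most $N$ whose graphs contain more than $\sqrt{N|S|}$ points of $S$.

Let $q$ be the smallest power of $2$ with $q\ge64N/G^6$, and put $d=4q^2$. Identify $\mathbb F_q$ with a vector space over $\mathbb F_2$, with dot product $\eta\cdot\eta'$. For $\omega\in\{0,1\}^N$, define

$$P_\omega(X)=\sum_{i=1}^N\omega_iX^{i-1},\qquad\sigma_{\xi,\eta}=(-1)^{P_\omega(\xi)\cdot\eta}\quad(\xi,\eta\in\mathbb F_q),\qquad v(\omega)=\frac{(\sigma,\sigma,-\sigma,-\sigma)}{2q}.$$

Then $v(\omega)$ is a rational key.

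The zero vector misses every key, so let $y=(y^1,y^2,y^3,y^4)\ne0$. Put $\bar y=(y^1+y^2-y^3-y^4)/2$ and

$$\hat y_{\xi,\tau}=q^{-1/2}\sum_\eta(-1)^{\tau\cdot\eta}\,\bar y_{\xi,\eta}.$$

By Parseval's identity, $\|\hat y\|=\|\bar y\|\le\|y\|$. Moreover,

$$\langle v(\omega),y\rangle=q^{-1/2}\sum_\xi\hat y_{\xi,P_\omega(\xi)}.\tag{20}$$

The set $S=\{(\xi,\tau):\hat y_{\xi,\tau}^2\ge G^2\|y\|^2/(4q)\}$ can be computed in rational arithmetic, and $|S|\le4q/G^2$.

Suppose that $|\langle v(\omega),y\rangle|>G\|y\|$, and that the graph of $P_\omega$ contains $a$ points of $S$. The terms of (20) outside $S$ contribute at most $G\|y\|/2$ in absolute value. By the Cauchy–Schwarz inequality, those in $S$ contribute at most $\sqrt{a/q}\,\|y\|$. Therefore

$$a>G^2q/4\ge\sqrt{4Nq/G^2}\ge\sqrt{N|S|},$$

and $P_\omega$ appears in the list. $\blacksquare$
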